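\documentclass[12pt]{article}
\usepackage{amssymb,amsmath,amsthm,a4wide}

\DeclareMathOperator{\C}{C}
\DeclareMathOperator{\KA}{KA}
\DeclareMathOperator{\Ex}{E}
\newcommand{\alg}[1]{\mathtt{#1}}
\newcommand{\T}{\mathcal{T}}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\begin{document}

\title{Probabilistic compression of infinite sequences with known complexity:
the optimal overhead}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\vspace{-1.2cm}

\begin{abstract}
  \noindent
  Zimand showed that a string of known Kolmogorov complexity can be compressed in
  probabilistic polynomial time with polylogarithmic overhead. We show that this fails
  for infinite sequences, and we find the correct overhead with its leading constant.
  Suppose that sender and receiver know the a priori complexity $k=k(n)$ of each $n$-bit
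  prefix, up to an additive constant. We give an online polynomial time compressor such
  that almost surely, every long enough prefix can be recovered from the first
  $k+(2+o(1))\sqrt{k\log k}+O(\log^2 n)$ bits of its output. For regular complexity
  profiles, such as $k(n)=\lfloor Rn\rfloor$ with rational $0<R<1$, no probabilistic
  algorithm achieves a constant below~$2$, whatever its running time and even with shared
  randomness. Non-computable compressors are known to achieve overhead $O(\log n)$.
  We also show that overhead $O(\log^2 n)$ suffices if the sender may add a short closing
  message, and we give a Slepian-Wolf theorem for infinite sequences and a fixed number
  of senders.
\end{abstract}

\section{Compressing an infinite sequence in polynomial time.}

Suppose we are told the complexity $k(n)$ of every prefix $x_{\le n}$ of an infinite
sequence~$x$. Can we compute a single sequence such that for each $n$, little more than
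its first $k(n)$ bits describe $x_{\le n}$? Can we do this quickly? How many extra bits
are unavoidable?

Two known results suggest that very few extra bits are needed. The first is about finite
strings. Zimand~\cite{Z} compresses an $n$-bit string in probabilistic polynomial time,
given an upper bound $k$ on its complexity. For error $\varepsilon$, the overhead is
$O(\log^2(n/\varepsilon))$ in the version of Bauwens~\cite{B} and
$O(\log k\cdot\log(n/\varepsilon))$ in that of Bauwens and Zimand~\cite{BZ}. The second
is about compressors that need not be computable. The block coding of Ku\v{c}era and
G\'acs~\cite{Ku,G} gives an overhead of roughly $\sqrt n$, and Barmpalias and
Lewis-Pye~\cite{BL} removed this square root: every $x$ is computable from some sequence
of which only $\mathrm K(x_{\le n})+\log n+O(1)$ bits are read to produce $x_{\le n}$.
Here $\mathrm K$ is prefix complexity. (For results on asymptotic rates, also with
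resource bounds, see~\cite{Do,NST}.)

We show that these two results can not be combined. When the compressor is an algorithm,
the square root returns. Moreover, polynomial time is enough to reach the best possible
leading constant.

\medskip
Logarithms are binary and $\varphi(t)=\sqrt{t\log t}$, with $\varphi(0)=0$.
Let $M^z$ be the universal lower semicomputable semimeasure on the binary tree relative
to an oracle $z$, and let $\KA^z(u)=-\log M^z(u)$ be the a priori complexity of $u$. It
differs from plain complexity $\C$ and from $\mathrm K$ (both relative to $z$) by
$O(\log|u|)$; see~\cite{SUV}. We use $\KA$ because logarithmic differences would affect
the leading constant.

A {\em budget} is a nondecreasing function $k\colon\mathbb N\to\mathbb N$ with $k(0)=0$.
A sequence $x$ {\em fits} $k$ relative to $z$ if $\KA^z(x_{\le n})=k(n)+O(1)$. Every
sequence fits some budget. An {\em online} compressor receives $x_n$ and $k(n)$ in step
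$n$ and appends some bits to its output. It runs in polynomial time if this step takes
time polynomial in $n+k(n)$.

\begin{theorem}\label{th:upper}
  There exist an online probabilistic polynomial time compressor $\alg E$ and a
  deterministic algorithm $\alg D$ with the following property. If $x$ fits $k$ relative
  to $z$, then with probability $1$, for all large $n$, algorithm $\alg D$ with input $n$
  and oracles $k,z$ computes $x_{\le n}$ from the first
  \[
    k(n)+(2+o(1))\,\varphi(k(n))+O(\log^2 n)
  \]
  bits of the output of $\alg E$.
\end{theorem}

\noindent
The compressor has no access to $z$. As for finite strings, there is no time bound on
decompression. Unlike for finite strings, we assume that $k$ estimates the complexity
from both sides.

Call a budget {\em regular} if it is computable and unbounded, $k(n+1)\le k(n)+1$, and for
some $R<1$ we have $k(n')-k(n)\le R(n'-n)+O(1)$ whenever $n\le n'$. Examples are
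$\lfloor n/2\rfloor$ and $\lfloor\sqrt n\rfloor$. Our main result is the following
converse.

\begin{theorem}\label{th:lower}
  Let $k$ be a regular budget and $0<c<2$. Let $\alg E$ be a probabilistic algorithm that
  on every oracle $x$ outputs an infinite sequence with probability~$1$. Then there exists
  an $x$ that fits $k$ such that for every algorithm $\alg D$, even with access to the
  random bits of $\alg E$, the following holds with probability $1$: for infinitely many
  $n$, algorithm $\alg D$ fails to compute $x_{\le n}$ from $n$ and the first
  \[
    k(n)+c\,\varphi(k(n))
  \]
  bits of the output of $\alg E$. If $\alg E$ is an arbitrary measurable function of $x$
  and its random bits, the same holds relative to some oracle $z$ that is given to $\alg D$.
\end{theorem}

\noindent
Here $\alg E$ may be arbitrarily slow and may look arbitrarily far ahead in $x$. The two
theorems match for all regular budgets with $k(n)\ge\log^4 n$ for large~$n$.

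The square root is caused by the requirement that the receiver names a unique answer at
every moment. It disappears if the sender may react when the transmission is cut off.

\begin{theorem}\label{th:closing}
  There exist an online probabilistic polynomial time compressor and a decompression
  algorithm with the following property. If $x$ fits $k$ relative to $z$, then after $n$
  steps the output has length at most $k(n)+O(\log^2 n)$. In step $n$ the compressor also
  computes a closing message of length $O(\log^2 n)$, which is not appended to the output.
  With probability $1$, for all large $n$, the decompressor with oracles $k,z$ computes
  $x_{\le n}$ from the output after $n$ steps and the $n$th closing message.
\end{theorem}

\subsection{Compressing a sequence block by block.}

To see where the constant $2$ comes from, let Alice and Bob share randomness. Alice cuts
$x$ into blocks and sends a random hash of each one. If the complexity grows by $w$ during
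a block, Bob can enumerate about $2^w$ candidates for it, and a hash of length
$w+\log(1/\varepsilon)$ identifies the right one with probability $1-\varepsilon$. The
errors should be summable, so the $i$th block needs about $\log i$ extra bits.

For a position $n$ in the $i$th block, Bob now pays twice. He has read $i\log i$ extra
bits, and he must wait for the end of the block. If the $i$th block has complexity
$i\log i$, these costs are equal. Then $k\approx\frac12 i^2\log i$, and each cost is about
$\varphi(k)$.

To prove Theorem~\ref{th:upper}, we must remove the shared randomness without increasing
the cost of a block. Theorem~\ref{th:lower} is harder, because a compressor need not use
blocks. It can mix old and new information, and Theorem~\ref{th:closing} shows that in
this way almost no bits need to be wasted. We must prove that each commitment of the
receiver uses up check bits which can not serve for later commitments.

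Information theory has related bounds on how fast the error decreases with the decoding
delay, for memoryless channels and for memoryless sources with side
information~\cite{P,CS,DCS}. In those works the code has a fixed rate. We borrow from them
the device of giving the true past to the decoder.

\subsection{Overview of the proofs}

The upper bound uses fingerprints whose length is that of a random hash, but whose seed is
short. The seed is not counted in the length, because one seed will serve all blocks.

\begin{proposition}\label{prop:fingerprint}
  For $w\le n$ and rational $\varepsilon\in(0,1/2]$, there is a polynomial time computable
  function that maps an $n$-bit string and a seed of length $O(\log^2(n/\varepsilon))$ to a
  fingerprint of length $w+\lceil\log(1/\varepsilon)\rceil+3$, and an algorithm with the
  following property. Let $S$ be a set of at most $2^w$ strings of length $n$, and let
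  $u\in S$. Given an enumeration of $S$, a random seed and the fingerprint of $u$, the
  algorithm outputs $u$ with probability at least $1-\varepsilon$. Both are uniform in
  $n,w,\varepsilon$.
\end{proposition}

\noindent
The algorithm is never told that the enumeration has ended. If $w>n$, we first pad the
strings with zeros.

\medskip
The lower bound uses a random tree that is known only to the receiver. Fix a regular
budget $k$ and $0<c<2$. Let $n_t$ be the least $n$ with $k(n)=t$, and say that strings of
length $n_t$ have {\em depth}~$t$. For every $t$ and every string of depth $t$, choose
independently a uniformly random pair of distinct extensions of depth $t+1$, called its
{\em children}. Let $T$ be the collection of all these choices. The {\em nodes} of $T$ are
the empty string $\Lambda$ and its descendants.

Let $X$ be the sequence obtained by starting in $\Lambda$ and repeatedly moving to a random
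child, and let $X_t$ be its prefix of depth $t$. For a measurable map $F$ from sequences to
sequences, let $Y=F(X)$, and let $Y_t$ be the prefix of $Y$ of length
\[
  m(t)=t+\lfloor c\,\varphi(t)\rfloor .
\]
A {\em decoder} is a family of measurable functions that guess $X_t$ from $T$ and $Y_t$.
Let $\mathcal S(a,b)$ be the event that the guesses are correct for all $t\in[a,b]$.

\begin{proposition}\label{prop:tree}
  There exists a rational $\lambda\in(0,1)$ such that
  $\Pr\{\mathcal S(\lambda N,N)\}\to0$ as $N\to\infty$, uniformly over all $F$ and all
  decoders.
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{th:upper}.]
  Let $b_0=0$, and let $b_i$ be the least $n>b_{i-1}$ such that
  $k(n)-k(b_{i-1})\ge i\log i$ or $n$ is a power of two. Let
  \[
    e_i=\lceil\log\log(i+3)\rceil,\qquad
    w_i=k(b_i)-k(b_{i-1})+2e_i,\qquad
    \varepsilon_i=2^{-2e_i}/i .
  \]
  Note that $\sum_i\varepsilon_i$ converges.

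  {\em Algorithm $\alg E$} takes all its seeds to be prefixes of one random sequence. In
  step $b_i$ it writes the fingerprint of $x_{\le b_i}$ with parameters $w_i$ and
  $\varepsilon_i$, those bits of the seed that it has not written before, and the single
  bit $x_i$.

  {\em Algorithm $\alg D$} finds the $i$ with $b_{i-1}<n\le b_i$ and reads the first $i$
  messages. The single bits give $x_{\le i}$, and hence $x_{\le b_j}$ for the largest $j$
  with $b_j\le i$. From there it decodes one block at a time. To pass from
  $u=x_{\le b_{r-1}}$ to $x_{\le b_r}$, it applies Proposition~\ref{prop:fingerprint} to the
  set of extensions $v$ of $u$ of length $b_r$ with $M^z(v)>2^{-k(b_r)-e_r}$.

  For large $r$ this set contains $x_{\le b_r}$. It has at most $2^{w_r}$ elements, because
  $M^z(u)\le 2^{-k(b_{r-1})+e_r}$, and it does not depend on the seed. Thus, started from
  the true $u$, block $r$ is decoded incorrectly with probability at most $\varepsilon_r$.
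  By the Borel-Cantelli lemma, almost surely this happens for finitely many $r$. The
  starting index $j$ tends to infinity with $n$, so $\alg D$ is correct for all large $n$.

  We count the bits. Since $b_i\le 2n$, the seed takes $O(\log^2 n)$ bits. The rest of the
  first $i$ messages has length $k(b_i)+(1+o(1))\,i\log i$. Appending a bit increases
  $\KA^z$ by $O(\log n)$, so $k(b_i)\le k(n)+i\log i+O(\log n)$. The total is at most
  \[
    k(n)+(2+o(1))\,i\log i+O(\log^2 n).
  \]
  If $i\le\log n\log\log n$, the middle term is $O(\log^2 n)$. Otherwise, note that at most
  $\log n+1$ of the first $i-1$ blocks end at a power of two. Hence
  $k(n)\ge(\frac12-o(1))\,i^2\log i$, and $i\log i\le(1+o(1))\,\varphi(k(n))$.
\end{proof}

\noindent
Suppose that $k(n)\ge n^{\Omega(1)}$ and that $k(n)$ only approximates $\C(x_{\le n})$
within a known multiple of $\log n$. Then we can take $e_i$ to be a multiple of $\log b_i$
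in $w_i$ and in the threshold for $M^z$, and the same proof gives overhead
$O(\varphi(k(n)))$. At this precision we can also include $b_i$ and $k(b_i)$ in the
messages, so that $\alg D$ does not need the oracle $k$.

\begin{proof}[Proof of Theorem~\ref{th:lower}.]
  After fixing the random bits of $\alg E$ and padding finite outputs with zeros, we obtain
  a map $F$. For a given $T$, consider the largest probability of $\mathcal S(\lambda N,N)$
  over the finitely many ways to guess in this range of depths. Let $\sigma_N(T)$ be the
  average of this maximum over the random bits of $\alg E$. By
  Proposition~\ref{prop:tree}, $\Ex\sigma_N\to0$. Choose $N_j\ge j$ with
  $\Ex\sigma_{N_j}<2^{-j}$, and let $\sigma=\sum_{j\ge1}\sigma_{N_j}$.

  We show that {\em if $\alg E$ is an algorithm, then $\sigma(T)$ is finite for some
  computable $T$.} By compactness, given $N$ and $\eta>0$ we can find a time within which,
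  for every $x$, algorithm $\alg E$ writes $m(N)$ bits with probability more than $1-\eta$.
  Stopping $\alg E$ at this time changes $\sigma_N$ by at most $\eta$, and the result
  depends on finitely many choices in $T$. Thus the $\sigma_N$ are uniformly computable
  continuous functions, and we can compute suitable $N_j$. The expectation of $\sigma$ given
  finitely many levels of $T$ is computable as well, because the terms with $j>J$
  contribute at most $2^{-J}$ divided by the probability of these levels. Fix the levels
  one by one, keeping this expectation below~$2$. By continuity, every partial sum of
  $\sigma(T)$ is at most~$2$.

  For an arbitrary measurable $\alg E$, take any $T$ with finite $\sigma(T)$ and let $z=T$.

  Let $P$ be the distribution of $X$ for this $T$. Since $\sigma_{N_j}(T)\to0$, each
  $\alg D$ is correct for all large $n$ with probability $0$, over $X$ and the random bits.
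  There are countably many algorithms $\alg D$, so $P$-almost every $x$ defeats all of them
  with probability~$1$. Finally, $P$ is computable (from $z$), and hence
  $\KA^z(x_{\le n})=-\log P(x_{\le n})+O(1)$ for $P$-almost every $x$. On every path of $T$,
  the value $-\log P(x_{\le n})$ is $k(n)$ or $k(n)+1$. Thus $P$-almost every $x$ fits~$k$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:fingerprint}}

A function $f\colon\{0,1\}^n\times\{0,1\}^d\to\{0,1\}^m$ is a {\em strong
$(\kappa,\varepsilon)$-extractor} if for every random variable $U$ of min-entropy at least
$\kappa$ and an independent uniform seed $r$, the pair $(r,f(U,r))$ is within statistical
distance $\varepsilon$ of uniform. We use the extractors of Guruswami, Umans and
Vadhan~\cite{GUV}, in their strong version:

\begin{quote}
  There is a constant $c_0$ such that for $0<\delta\le1/2$ and
  $c_0\log(n/\delta)\le m\le n/2$, there is a polynomial time computable strong
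  $(2m,\delta^2)$-extractor with $n$ input bits, $m$ output bits and seed length
  $O(\log(n/\delta))$.
\end{quote}

\noindent
We may assume $c_0\ge1$. The next lemma sharpens the argument with poor elements
from~\cite{Z,B}, so that the list shrinks by almost exactly $2^m$. Repeated labels are
needed only for Theorem~\ref{th:closing}.

\begin{lemma}\label{lem:filter}
  Let $f$ be such an extractor and $2^{5m}\le K\le2^n$. Suppose we are given an enumeration
  of at most $K$ items with $n$-bit labels, in which each label occurs at most $2^m$ times.
  For each pair $(r,y)$ we can enumerate a list of at most $(1+2\delta)K/2^m$ items, such
  that every item with label $u$ is on the list of $(r,f(u,r))$ for all but a
  $2\delta$-fraction of seeds~$r$.
\end{lemma}

\begin{proof}
  An item with label $u$ {\em matches} $(r,y)$ if $f(u,r)=y$. A pair is {\em heavy} if it
  matches more than $(1+\delta)K/2^m$ items. Let $\mu$ be the fraction of heavy pairs. Add
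  items with new labels until there are $\lfloor K\rfloor$ of them. The label of a random
  item has min-entropy at least $4m$, and it produces a heavy pair with probability at
  least $(1+\delta)\mu$. Hence $(1+\delta)\mu\le\mu+\delta^2$, so $\mu\le\delta$.

  A label is {\em poor} if it produces a heavy pair for more than a $2\delta$-fraction of
  seeds. Since $2\delta\ge\mu+\delta^2$, there are fewer than $2^{2m}$ poor labels. They
  belong to at most $2^{3m}\le\delta K/2^m$ items.

  The list of $(r,y)$ consists of the first $\lfloor(1+\delta)K/2^m\rfloor$ items that
  match it, together with all items that have a poor label. It can be enumerated, because
  heavy pairs and poor labels remain so when new items appear.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:fingerprint}.]
  We apply extractors repeatedly, as in~\cite{WZ,BZ}. Let $\delta=\varepsilon/(8n)$ and
  start with $w'=w$. As long as $m=\lfloor w'/5\rfloor$ is at least $c_0\log(n/\delta)$,
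  append $m$ extractor bits of $u$, computed with a new part of the seed, and decrease $w'$
  by $m$. The number $J$ of rounds is $O(\log n)$ and at most $n$.

  The decoder applies Lemma~\ref{lem:filter} in each round to the list from the previous
  round. Its last list has size at most $(1+2\delta)^J2^{w'}\le2^{w'+1}$, and misses $u$
  with probability at most $2\delta J\le\varepsilon/2$.

  Now $w'=O(\log(n/\varepsilon))$. Let $a=w'+\lceil\log(1/\varepsilon)\rceil+3$. View $u$ as
  a polynomial over the field of size $2^{a+\lceil\log n\rceil}$, evaluate it at a random
  point, multiply by a random field element, and append $a$ bits of the result. Two
  different strings collide with probability at most $2^{1-a}$. The decoder outputs the
  first string on its list with the right hash value. Another string on the list has this
  value with probability at most $2^{w'+2-a}\le\varepsilon/2$.
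\end{proof}

\subsection{Proof of Proposition~\ref{prop:tree}}

We show that if the decoder is correct, then $Y$ passes many tests that a string chosen
independently of $T$ is unlikely to pass. Thus $Y$ is redundant. A redundant $Y$ reveals
less about the deep levels of $T$, and this allows us to place the tests closer together.
For $c<2$ the argument can be repeated until the redundancy exceeds the whole overhead.

All $o(1)$ terms below are uniform in $F$ and in the decoder. Let $\T_i$ consist of the
choices of children for strings of depth less than $i$. For $v$ of depth $t'$ and a string
$y$, let
\[
  Z(v,y)=\Pr\{X_{t'}=v\text{ and $y$ is a prefix of }Y\mid T\},
  \qquad Z_i(v,y)=\Ex[Z(v,y)\mid\T_i].
\]
For fixed $v$ and $y$, these are functions of $T$. If $v$ is a node, then $Z(v,y)$ is at
most $2^{-t'}$ and is determined by the choices at $v$ and its extensions. Otherwise it
is~$0$. For every property $\mathcal E$,
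\begin{equation}\label{eq:sum}
  \Pr\{\mathcal E(T,X_{t'},Y_t)\}
  =\sum_{v,y}\Ex\big[Z(v,y)\,\mathbf 1_{\mathcal E(T,v,y)}\big],
\end{equation}
where $v$ has depth $t'$ and $y$ has length $m(t)$. Over the same range,
$\sum_{v,y}Z_i(v,y)=1$.

The first lemma says that deep levels of $T$ are averaged out. It is a second moment form
of the soft covering argument of Wyner~\cite{W}.

\begin{lemma}\label{lem:horizon}
  Let $t'\le j$. The probability that $Z(X_{t'},Y_t)$ is both at least $2^{a-j}$ and larger
  than $2Z_j(X_{t'},Y_t)$ is at most $4\cdot2^{-a}$.
\end{lemma}

\begin{proof}
  Fix $v$, $y$ and $\T_j$. Then $Z=Z(v,y)$ is a sum of independent terms in $[0,2^{-j}]$,
  one for each node of depth $j$ that extends $v$. Its mean is $Z_j=Z_j(v,y)$ and its
  variance is at most $2^{-j}Z_j$. On the event in question,
  $(Z-Z_j)^2\ge Z^2/4\ge2^{a-j}Z/4$. Hence the corresponding term of \eqref{eq:sum} is at
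  most $4\cdot2^{-a}\Ex Z_j$.
\end{proof}

\begin{definition}
  A real number $g$ is a {\em gain} if for some $\lambda\in(0,1)$,
  \[
    \Pr\left\{\mathcal S(\lambda N,N)\text{ and }
    Z(X_N,Y_N)<2^{-m(N)+g\varphi(N)}\right\}=o(1).
  \]
\end{definition}

\begin{lemma}\label{lem:gain}
  If $g<c$ is a gain, then every $g'<1/(c-g)$ is a gain.
\end{lemma}

\begin{proof}[Proof of Proposition~\ref{prop:tree}.]
  For each $y$ the decoder guesses only one $v$, so by \eqref{eq:sum} every negative number
  is a gain. Every number below a gain is a gain too. Suppose that the supremum $g^*$ of
  all gains is at most $c$. By Lemma~\ref{lem:gain}, $g^*(c-g)\ge1$ for all $g<g^*$. Hence
  $1\le g^*(c-g^*)\le c^2/4$, which contradicts $c<2$.

  Thus some $g>c$ is a gain. Since $Z(X_N,Y_N)\le2^{-N}$, the inequality in the definition
  always holds for this $g$, and so $\Pr\{\mathcal S(\lambda N,N)\}=o(1)$. We may decrease
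  $\lambda$ to make it rational.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:gain}.]
  Choose $d>c-g$ and $\theta\in(0,1)$ such that
  \[
    g'<g'':=(1-\theta)(1-\sqrt\theta)/d .
  \]
  Let $\lambda$ witness that $g$ is a gain, and write
  $\mathcal S=\mathcal S(\lambda\theta N,N)$. Let $N$ be large. Define
  \[
    t_0=\lceil\theta N\rceil,\qquad t_{s+1}=t_s+\lceil d\varphi(t_s)\rceil,\qquad
    h=\lceil N^{1/3}\rceil,\qquad i_s=t_s-h .
  \]
  Thus $t_{s-1}<i_s<t_s$. Let $B$ be the largest index with $t_B\le N$. Comparing $B$ with
  the integral of $1/(d\varphi(t))$ over $[\theta N,N]$, we obtain
  \begin{equation}\label{eq:B}
    B\sim\frac{2(1-\sqrt\theta)}{d}\sqrt{\frac{N}{\log N}},
    \qquad B\log B\sim\frac{1-\sqrt\theta}{d}\,\varphi(N).
  \end{equation}
  Let $L=\lceil\log N\rceil$ and $A=B/L^5$. We call $s=1,\dots,B$ the {\em stages}. A
  {\em rival} in stage $s$ is a node $v\ne X_{t_s}$ of depth $t_s$ that extends
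  $X_{t_{s-1}}$ and satisfies $Z(v,Y_{t_s})\ge Z(X_{t_s},Y_{t_s})$.

  \medskip
  {\em Step 1: rivals must be unlikely.}
  Given $T$, $X_{t_{s-1}}$ and $Y_{t_s}$, the probability that $X_{t_s}$ equals an extension
  $v$ of $X_{t_{s-1}}$ is proportional to $Z(v,Y_{t_s})$. Call the stage {\em risky} if some
  such node other than the guess has a value of $Z$ at least that of the guess. The given
  data determine whether the stage is risky, as well as the outcomes of all earlier stages.
  In a risky stage the guess is correct with conditional probability at most $1/2$. On
  $\mathcal S$, the risky stages are exactly those with a rival. Hence the probability that
  $\mathcal S$ holds and at least $L$ stages have a rival is at most $2^{-L}$.

  We now go through the stages backwards. Let $\mathcal H_s$ consist of the whole sequence
  $X$ and the choices of children at $X_{t_s}$ and its extensions. Let $q_s$ be the
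  probability of a rival in stage $s$ given $\mathcal H_s$. Note that $\mathcal H_{s-1}$
  determines $\mathcal H_s$ and whether stage $s$ has a rival. Visit $s=B,B-1,\dots,1$, and
  stop after the $L$th stage with a rival. The sum of $q_s$ over the visited stages has the
  same expectation as the number of visited stages with a rival, which is at most $L$. By
  Markov's inequality and the previous paragraph,
  \[
    \Pr\Big\{\mathcal S\text{ and }\sum_s q_s>L^2\Big\}\le2^{-L}+1/L .
  \]
  So on $\mathcal S$, outside an event of probability $o(1)$, all but $B/L$ stages satisfy
  $q_s\le L^3/B$.

  \medskip
  {\em Step 2: if rivals are unlikely, then the levels after $i_s$ help to predict $Y$.}
  Fix $s$ and write $i=i_s$, $u=X_{t_{s-1}}$ and $y=Y_{t_s}$. We show that
  \begin{equation}\label{eq:jump}
    \Pr\{q_s\le L^3/B\text{ and }Z(u,y)\le A\,Z_i(u,y)\}\le4/L .
  \end{equation}
  Let $q'$ be the probability of a rival in stage $s$ given both $\mathcal H_s$ and $\T_i$.
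  By Markov's inequality, $q'>Lq_s$ has probability at most $1/L$.

  Let $W(T,u,y)$ be the maximum of $Z(v,y)$ over the extensions $v$ of $u$ of depth $t_s$.
  Let $T^\circ$ be obtained from $\T_i$ by making all remaining choices afresh,
  independently of everything else. For fixed $\T_i$, $u$ and $y$, define
  \[
    p(\xi)=\Pr\{W(T^\circ,u,y)\ge\xi\}.
  \]
  Let $\xi^*=Z(X_{t_s},y)$, which is almost surely positive and is determined by
  $\mathcal H_s$. We claim that
  \begin{equation}\label{eq:coupling}
    q'\ge\tfrac12\big(p(\xi^*)-\pi\big),\qquad\text{where }\pi=2^{h-(n_{t_s}-n_i)}.
  \end{equation}
  To see this, we describe the tree around its marked path, as is usual for branching
  processes~\cite{LPP}. Given $X$, the choices in $T$ are still independent. They are
  uniform off the path, and the children of $X_t$ are $X_{t+1}$ and one other uniformly
  random extension. Therefore we can sample $T$ given $\mathcal H_s$ and $\T_i$ by modifying
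  $T^\circ$ as follows. For each $t$ with $i\le t<t_s$, if $X_{t+1}$ is not a child of
  $X_t$, replace a random one of the two children by it. At $X_{t_s}$ and its extensions,
  use the choices in $\mathcal H_s$.

  The string $X_{t_s}$ is a node of $T^\circ$ with probability $\pi$. So with probability at
  least $p(\xi^*)-\pi$, the tree $T^\circ$ has a node $v\ne X_{t_s}$ of depth $t_s$ that
  extends $u$ and has $Z(v,y)\ge\xi^*$. Take the first such $v$. The modification does not
  change the choices at $v$ or its extensions. It can disconnect $v$ only at the one place
  where the path to $v$ leaves $X$, and it does so with probability at most $1/2$. If $v$
  remains a node, it is a rival. This proves \eqref{eq:coupling}.

  Since $k$ is regular, $\pi\le2^{-\Omega(h)}\le L^4/B$. Thus $q'\le L^4/B$ implies
  \[
    p(W(T,u,y))\le p(\xi^*)\le3L^4/B .
  \]
  On the other hand, for {\em fixed} strings $u,y$ and given $\T_i$, the function $p$ is the
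  tail function of $W(T,u,y)$. Hence $p(W(T,u,y))\le3L^4/B$ has probability at most
  $3L^4/B$. By \eqref{eq:sum}, the probability that the actual $u,y$ satisfy both this
  inequality and $Z(u,y)\le AZ_i(u,y)$ is at most
  \[
    \sum_{u,y}\Ex[A\,Z_i(u,y)]\cdot\frac{3L^4}{B}=\frac3L .
  \]
  This proves \eqref{eq:jump}.

  \medskip
  {\em Step 3: the tests.}
  Let $w$ be a string of length $m(N)$, and let $y'$ and $y$ be its prefixes of lengths
  $m(t_{s-1})$ and $m(t_s)$. A string $u$ of depth $t_{s-1}$ is {\em plausible} if
  \[
    Z_{i_s}(u,y')>Z_{i_s}(\Lambda,y')/(2L^2).
  \]
  We say that $w$ {\em passes test $s$} if some plausible $u$ satisfies
  \[
    Z_{i_{s+1}}(u,y)>\tfrac A2\,Z_{i_s}(u,y),
  \]
  and that $w$ is {\em typical} if it passes at least $(1-\theta)B$ of the $B$ tests.

  Fix $w$. There are at most $2L^2$ plausible strings, and they are determined by
  $\T_{i_s}$. By Markov's inequality, given $\T_{i_s}$, test $s$ is passed with probability
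  at most $4L^2/A=4L^7/B$. Its outcome is determined by $\T_{i_{s+1}}$. Hence these bounds
  multiply, and by \eqref{eq:B},
  \begin{equation}\label{eq:typical}
    \Pr\{w\text{ is typical}\}\le2^B(4L^7/B)^{(1-\theta)B}=2^{-(g''-o(1))\varphi(N)} .
  \end{equation}

  \medskip
  {\em Step 4: the actual output is typical.}
  Fix $s$ and let $u=X_{t_{s-1}}$, $y'=Y_{t_{s-1}}$ and $y=Y_{t_s}$. Each statement in this
  paragraph holds on $\mathcal S$ outside an event of probability $o(1)$, uniformly in $s$.
  Since $g$ is a gain, for $r\in\{s-1,s\}$ we have
  \[
    Z(X_{t_r},Y_{t_r})\ge2^{-m(t_r)+g\varphi(t_r)}\ge2^{a-i_{r+1}},
    \qquad a=(d-c+g)\varphi(t_0)-h\to\infty .
  \]
  Also $Z(u,y)\ge Z(X_{t_s},y)$. So Lemma~\ref{lem:horizon} gives
  \begin{equation}\label{eq:local}
    Z_{i_s}(u,y')\ge Z(u,y')/2\qquad\text{and}\qquad Z_{i_{s+1}}(u,y)\ge Z(u,y)/2 .
  \end{equation}
  By \eqref{eq:sum}, the probability that $u$ is guessed correctly and
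  $Z(u,y')\le Z(\Lambda,y')/L$ is at most $1/L$. So is the probability that
  $Z(\Lambda,y')<Z_{i_s}(\Lambda,y')/L$. With the first part of \eqref{eq:local}, this shows
  that $u$ is plausible. By \eqref{eq:jump} and the second part of \eqref{eq:local}, if
  $q_s\le L^3/B$ then $Y_N$ passes test~$s$.

  Thus the expected number of stages for which $\mathcal S$ holds, $q_s\le L^3/B$ and the
  test fails, is $o(B)$. By Markov's inequality and Step~1, the probability that
  $\mathcal S$ holds and $Y_N$ is not typical is $o(1)$.

  Finally, for each typical $w$ the decoder guesses only one node. By \eqref{eq:sum} and
  \eqref{eq:typical}, the probability that $\mathcal S$ holds, $Y_N$ is typical and
  $Z(X_N,Y_N)<2^{-m(N)+g'\varphi(N)}$ is at most
  \[
    2^{m(N)}\cdot2^{-(g''-o(1))\varphi(N)}\cdot2^{-m(N)+g'\varphi(N)}=o(1).
  \]
  Hence $g'$ is a gain. This completes the proofs of Proposition~\ref{prop:tree} and
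  Theorem~\ref{th:lower}.
\end{proof}

\subsection{Proof of Theorem~\ref{th:closing}}

The compressor leaves $O(\log n)$ bits of each block undetermined. When two neighbouring
blocks are complete, it merges them and sends half of what is missing.

\medskip
\noindent
{\em The compressor} works in epochs. For $N=2^{2^r}$, epoch $N$ consists of the steps $n$
with $\sqrt N<n\le N$. Let $\delta=N^{-3}$, $m=c_1\log N$ and $\rho=4m$, where $c_1$ is a
large integer constant. We use the extractor of Lemma~\ref{lem:filter} for $N$-bit inputs,
and skip the finitely many epochs in which its parameters are not valid. At the start of
the epoch, the compressor writes four independent seeds for each level $l=1,\dots,\log N$.

Let $j_0=\lfloor k(\sqrt N)/\rho\rfloor$. For $j>j_0$, {\em piece $j$ ends} in the first
step $n$ of the epoch with $k(n)\ge j\rho$, if there is one. In that case, let $a_j<n$ be
the largest number with $k(a_j)+4\log N\le j\rho$. When piece $j$ ends, then for each level
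$l$ such that $2^l$ divides $j-j_0$, the compressor writes the four extractor values of
$x_{\le a_j}$ (padded to length $N$) for the seeds of level $l$. We assign these $\rho$ bits
to the {\em interval} of pieces $(j-2^l,j]$. Single pieces are the intervals of level~$0$.

After $J$ pieces, at most $J\rho$ extractor bits have been written. The seeds and the
rounding cost $O(\log^2N)$ bits per epoch. Thus after $n$ steps the output has length at
most $k(n)+O(\log^2n)$.

\medskip
\noindent
{\em The analysis} uses a description of $x$ that the compressor never computes. By the
result of~\cite{BL} quoted above, relativized to $z$, there are a sequence $\omega$ and a
machine $U$ that for large $N$ and all $a\le N$ computes $x_{\le a}$ from $a$, $z$ and the
first $k(a)+4\log N$ bits of $\omega$. Define the {\em label} of a string of length $j\rho$
to be the $a_j$-bit string that $U$ computes from it, if there is one. Then
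$\omega_{\le j\rho}$ has label $x_{\le a_j}$. By the universality of $M^z$, the number of
strings with this label is at most
\[
  2^{j\rho}\cdot O(N^2)\cdot M^z(x_{\le a_j})\le2^m
\]
for large $N$. Here we use that $j\rho<k(a_j+1)+4\log N\le k(a_j)+O(\log N)$, and that $c_1$
is large.

For each interval $(j-2^l,j]$ and each string $p$ of length $(j-2^l)\rho$, we enumerate a
list of extensions of $p$ of length $j\rho$. For $l=0$ we list all $2^\rho$ extensions. For
$l>0$ we take the list of $p$ for the left half, and for each of its elements the list for
the right half. From the resulting strings we keep those that have a label, and at most
$2^m$ for each label. Then we apply Lemma~\ref{lem:filter} four times, with the values
written for this interval. By induction, every list has size at most
\[
  2^\rho(1+2\delta)^{4(2^l-1)}\le2^{\rho+1}.
\]
(In the four applications, the bound $K$ decreases from about $2^{8m}$ and is always at
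least $2^{5m}$.)

Suppose that $p$ is a prefix of $\omega$. The strings that we filter depend only on seeds of
lower levels. If $\omega_{\le j\rho}$ is among them, it is lost with probability at most
$8\delta$. An epoch has at most $N$ intervals of positive level, so almost surely such
losses occur in only finitely many epochs.

In each epoch, the pieces that have ended by step $n$ form at most $\log N+1$ consecutive
intervals. The corresponding part of $\omega$ is specified by one index of $\rho+1$ bits
for each interval. Another $O(\log N)$ bits per epoch specify the parts of $\omega$ between
the epochs and at the end. Hence for large $n$, the string $x_{\le n}$ has complexity at
most $c_2\log^2n$ given $n$, the output and the oracles, for an absolute constant $c_2$. The
strings of such complexity can be enumerated. The closing message consists of $n$, a fresh
seed, and the fingerprint of $x_{\le n}$ from Proposition~\ref{prop:fingerprint} with
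$w=\lceil c_2\log^2n\rceil+1$ and $\varepsilon=1/n^2$. Theorem~\ref{th:closing} follows by
the Borel-Cantelli lemma. \qed

\section{Slepian-Wolf coding}

With the oracle $z$, Theorems~\ref{th:upper} and~\ref{th:lower} cover one sender and a
receiver who has side information. Now let $\ell$ senders observe sequences
$x^1,\dots,x^\ell$. For $J\subseteq[\ell]=\{1,\dots,\ell\}$, let $x^J_{\le n}$ be the tuple
of prefixes $x^j_{\le n}$ with $j\in J$.

\begin{theorem}\label{th:SW}
  Fix $\ell$, rational rates $R_1,\dots,R_\ell\ge0$ and $\gamma\ge3$. There exist online
  probabilistic polynomial time compressors, with independent random bits, and a
  decompression algorithm with the following property. Suppose that for all large $b$, all
  $a<b$ and all $J\subseteq[\ell]$,
  \begin{equation}\label{eq:SW}
    \C\big(x^J_{\le b}\,\big|\,x^{[\ell]\setminus J}_{\le b},\,x^{[\ell]}_{\le a}\big)
    \le(b-a)\sum_{j\in J}R_j+\gamma\log b .
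  \end{equation}
  Then with probability $1$, for all large $n$, the decompressor computes
  $x^{[\ell]}_{\le n}$ from the first $R_jn+O(\sqrt{n\log n})$ bits of each sender $j$.

  If $0<R_j<1$ for some $j$, then no probabilistic compression algorithms as in
  Theorem~\ref{th:lower} achieve this with overhead $o(\sqrt{n\log n})$.
\end{theorem}

\noindent
Within a block we eliminate the senders one at a time, following Bauwens~\cite{B}. The
next lemma does this with logarithmic precision.

\begin{lemma}\label{lem:SW}
  Let $v$ be a $b$-bit string, $v'$ a tuple of at most $\ell$ such strings, and $u$ any
  string. Let $H$ consist of a random seed and the fingerprint of $v$ with parameters
  $w=O(b)$ and $\varepsilon=1/b^2$. With probability at least $1-\varepsilon$,
  \[
    \C(v'|H,u)\le\max\big(\C(v'|v,u),\;\C(v,v'|u)-w\big)+O(\log b).
  \]
\end{lemma}

\begin{proof}
  Enumerate the $b$-bit strings of complexity at most $\C(v|u)$ given $u$, and cut the
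  enumeration into groups of size $2^w$. By Proposition~\ref{prop:fingerprint}, with
  probability $1-\varepsilon$ the string $v$ is determined by $H$ and the number of its
  group. Thus $\C(v|H,u)\le\max(0,\C(v|u)-w)+O(\log b)$. Add $\C(v'|v,u)$ and apply symmetry
  of information.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:SW}.]
  Let block $i$ end at $b_i=\lceil i^2\log(i+1)\rceil$, and write $a=b_{i-1}$ and $b=b_i$.
  Sender $j$ writes the fingerprint of $x^j_{\le b}$ with
  $w_j=\lceil(b-a)R_j+c_3\log b\rceil$ and $\varepsilon=1/b^2$, for a large constant $c_3$
  (no fingerprint is needed for $b=1$). Seeds and single bits are handled as in the proof of
  Theorem~\ref{th:upper}. Up to position $n$ there are $O(\sqrt{n/\log n})$ blocks. Each has
  length $O(\sqrt{n\log n})$ and costs $O(\log n)$ extra bits, so the overhead is as stated.

  Suppose that for a set $I$ of senders and all $J\subseteq I$,
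  \[
    \C\big(x^J_{\le b}\,\big|\,x^{I\setminus J}_{\le b},\,u_I\big)
    \le(b-a)\sum_{j\in J}R_j+O(\log b),
  \]
  where $u_I$ consists of $x^{[\ell]}_{\le a}$ and the seeds and current fingerprints of the
  senders outside $I$. For $I=[\ell]$ this is \eqref{eq:SW}. Let $r\in I$ and
  $I'=I\setminus\{r\}$. For each $J\subseteq I'$, apply Lemma~\ref{lem: SW} with
  $v=x^r_{\le b}$, $v'=x^J_{\le b}$ and $u=(x^{I'\setminus J}_{\le b},u_I)$, and use the
  inequalities for $J$ and $J\cup\{r\}$. With probability $1-O(1/b^2)$ we obtain all
  inequalities for $I'$. For large $b$, the constants in the $O(\log b)$ terms do not depend
  on $c_3$.

  After $\ell-1$ such steps we have $\C(x^j_{\le b}|u_{\{j\}})<w_j$, if $c_3$ is large. The
  condition is independent of the seed of sender $j$. Hence, given the previous blocks,
  Proposition~\ref{prop:fingerprint} recovers block $i$ of all senders with probability
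  $1-O(1/b_i^2)$. We conclude with the Borel-Cantelli lemma as before.

  For the lower bound, apply Theorem~\ref{th:lower} to the compressor of sender $j$ and the
  budget $\lfloor R_jn\rfloor$. Let $x^j$ be the resulting sequence, and let all other
  sequences consist of zeros. Then \eqref{eq:SW} holds, because $x^j$ is a path in the
  computable tree $T$. The other senders' outputs are independent of $X$ and of the random
  bits of sender $j$, so they do not increase the success probabilities $\sigma_N(T)$.
\end{proof}

\begin{thebibliography}{99}
\small

\bibitem{BL} G.~Barmpalias and A.~Lewis-Pye.
Compression of data streams down to their information content.
{\em IEEE Trans. Inform. Theory} 65, 2019. arXiv:1710.02092.

\bibitem{B} B.~Bauwens.
Optimal probabilistic polynomial time compression and the Slepian-Wolf theorem: tighter
version and simple proofs. arXiv:1802.00750, 2018.

\bibitem{BZ} B.~Bauwens and M.~Zimand.
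Universal almost optimal compression and Slepian-Wolf coding in probabilistic polynomial
time. {\em J. ACM} 70, 2023. arXiv:1911.04268.

\bibitem{CS} C.~Chang and A.~Sahai.
The price of ignorance: the impact of side-information on delay for lossless
source-coding. Preprint, 2007.

\bibitem{Do} D.~Doty.
Dimension extractors and optimal decompression. {\em Theory Comput. Syst.} 43, 2008.

\bibitem{DCS} S.~Draper, C.~Chang and A.~Sahai.
Lossless coding for distributed streaming sources.
{\em IEEE Trans. Inform. Theory} 60, 2014.

\bibitem{G} P.~G\'acs.
Every sequence is reducible to a random one. {\em Information and Control} 70, 1986.

\bibitem{GUV} V.~Guruswami, C.~Umans and S.~Vadhan.
Unbalanced expanders and randomness extractors from Parvaresh-Vardy codes.
{\em J. ACM} 56, 2009.

\bibitem{Ku} A.~Ku\v{c}era.
Measure, $\Pi^0_1$-classes and complete extensions of PA.
In {\em Recursion Theory Week}, Lecture Notes in Math. 1141, 1985.

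\bibitem{LPP} R.~Lyons, R.~Pemantle and Y.~Peres.
Conceptual proofs of $L\log L$ criteria for mean behavior of branching processes.
{\em Ann. Probab.} 23, 1995.

\bibitem{NST} S.~Nandakumar, Akhil~S and C.~S.~Tiwari.
Resource bounded Ku\v{c}era-G\'acs theorems. arXiv:2605.21546, 2026.

\bibitem{P} M.~Pinsker.
Bounds of the probability and of the number of correctable errors for nonblock codes.
{\em Problemy Peredachi Informatsii} 3, 1967.

\bibitem{SUV} A.~Shen, V.~Uspensky and N.~Vereshchagin.
{\em Kolmogorov Complexity and Algorithmic Randomness}. AMS, 2017.

\bibitem{WZ} A.~Wigderson and D.~Zuckerman.
Expanders that beat the eigenvalue bound: explicit construction and applications.
{\em Combinatorica} 19, 1999.

\bibitem{W} A.~Wyner.
The common information of two dependent random variables.
{\em IEEE Trans. Inform. Theory} 21, 1975.

\bibitem{Z} M.~Zimand.
Kolmogorov complexity version of Slepian-Wolf coding.
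In {\em Proceedings of STOC 2017}, 22--32.

\end{thebibliography}
\end{document}
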